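# How slow is slow enough? Sharp worst-case drift rates for offset-free constrained control of Long Short-Term Memory models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly set-points and disturbances must vary, in the worst case, for constrained offset-free control to be possible. The plant is an exactly known, incrementally stable Long Short-Term Memory model that starts at rest. It has $m$ inputs and outputs, a given gain and forgetting factor $\rho$, and an additive output disturbance. The output constraints have a tolerance $\varepsilon\to0$. If a problem can be solved for sufficiently slow signals at every tolerance, then it can be solved at the rate $\exp\big(-(1+o(1))\,m\ln^2(1/\varepsilon)/(2\ln(1/\rho))\big)$. There are networks, depending on $\varepsilon$, on which no controller does better, although their steady-state Jacobians are invertible. If the steady-state input is unique, the worst-case rate has order $\varepsilon^{m+1}$, and order $\varepsilon^2$ when the number of neurons is bounded by a fixed $n\ge2m$. Finally, for $m\ge2$, an invertible Jacobian does not by itself make any positive rate admissible.

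## I. Introduction

Offset-free Model Predictive Control (MPC) removes the steady-state error by estimating a disturbance and moving the target equilibrium accordingly [1], [2]. For nonlinear systems the target is commonly assumed to be a unique Lipschitz function of the set-point [3], [4]. Recent work addresses small plant-model mismatch [5] and velocity forms for recurrent networks [6]. With a Lipschitz target, the theory of slowly varying inputs [7] gives an error proportional to the rate of the exogenous signals. Its constant is unbounded as the steady-state gain approaches singularity, and the argument does not cover changes of equilibrium branch. Particular controllers have been studied for singularities [8] and for input multiplicity [9].

Schimperna and Magni [10] consider Long Short-Term Memory (LSTM) models that satisfy the Incremental Input-to-State Stability ($\delta$ISS) condition of [11]. Their MPC respects input and output constraints under slowly varying set-points and disturbances, and it is offset-free when these signals converge. It relies on two hypotheses on the target. The first is an invertible steady-state Jacobian, from which uniqueness of the equilibrium is inferred. The second is a distance of more than $2d_{max}$ between the set-point and the output bounds, where $d_{max}$ is the disturbance amplitude.

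This paper asks how far these hypotheses can be relaxed by any controller, and what the relaxation costs in the admissible rate. For an exactly known model starting at rest, with constraint tolerance $\varepsilon\to0$ and $\ell=\ln(1/\varepsilon)$, the answer is the following.

| Hypothesis | Worst-case admissible rate |
|---|---|
| Unique steady-state input, at most $n$ neurons ($n\ge2m$ fixed) | $\Theta(\varepsilon^2)$ |
| Unique steady-state input | $\Theta(\varepsilon^{m+1})$ |
| Solvable for sufficiently slow signals | $\exp\left(-\frac{m}{\ln(1/\rho)}\left(\frac{\ell^2}{2}+\ell\ln\ell\right)+O(\ell)\right)$ |
| Invertible Jacobian only, $m\ge2$ | $0$ |

Each of the first three lines consists of a controller and a matching obstruction for all controllers. The third line assumes only the qualitative conclusion of [10], so it limits every extension of that result. No earlier determination of these rates is known to the author.

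Several ingredients come from other areas. Finite descriptions of $\delta$ISS systems by input histories are used in symbolic control [12]. Shortening pseudo-orbits by a covering argument is standard in topological dynamics [13], and $\ln^2(1/\varepsilon)$ entropy estimates go back to [14]. The examples borrow from the probabilistic construction of repeat-free sequences [15], from Nesterov's Chebyshev–Rosenbrock function [16] and from the classical effect of a slow non-minimum-phase zero [17].

Section II states the problem and introduces the controller. Section III contains the main results, Section IV the worst-case examples and Section V the conclusions. Proofs are collected in the Appendix.

### A. Notation

For a vector $v$, $v_{(i)}$ is its $i$-th component, $\|v\|$ its infinity norm and $\|v\|_2$ its Euclidean norm. The first basis vector is $e_1$, and $\circ$ is the element-wise product. The input set is $\mathcal U=[-1,1]^m$. A *history* is a sequence $\mathbf u=(\mathbf u[1],\mathbf u[2],\dots)$ in $\mathcal U$, with the most recent input first. For $\rho\in(0,1)$ and an integer $T$,

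$$\|\mathbf u\|_T=\sum_{j=1}^T\rho^{j-1}\|\mathbf u[j]\|,$$

and $\|\mathbf u\|_\rho$ is the corresponding infinite sum. With $\ell=\ln(1/\varepsilon)$, let

$$\Lambda(\varepsilon)=\frac{m}{\ln(1/\rho)}\left(\frac{\ell^2}{2}+\ell\ln\ell\right).$$

Asymptotic symbols refer to $\varepsilon\to0$. Their constants depend only on $m$, $\rho$, the gain $L$ introduced below and, where it appears, $n$.

### B. Definitions

*Definition (certified LSTM):* An LSTM with $n$ neurons has state $x=(c,h)\in\mathbb R^{2n}$ and equations

$$c^+=\sigma(p_{\rm f})\circ c+\sigma(p_{\rm i})\circ\tanh(p_{\rm c}),\quad h^+=\sigma(p_{\rm o})\circ\tanh(c^+),\quad \xi=W_{\rm y}h+b_{\rm y},$$

where $p_\star=W_\star u+U_\star h+b_\star$ and $\sigma$ is the logistic function. These are abbreviated as $x^+=f(x,u)$, $\xi=g(x)$. The network is *certified* if the nonnegative $2\times2$ matrix $A_\delta$ of [11], recalled in [10, Assumption 2], has spectral radius smaller than one. $\square$

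Only two properties of the certificate are used.

- **(C1)** On a compact invariant set $\mathcal X$, the vector $\zeta=(\|c-c'\|_2,\|h-h'\|_2)$ of two trajectories satisfies $\zeta^+\le A_\delta\zeta+B_\delta\|u-u'\|_2$ for a constant vector $B_\delta$ [10, Theorem 1]. The gate bounds that define $\mathcal X$ show that it contains every equilibrium with $u\in\mathcal U$.
- **(C2)** Suppose that all parameters of the gates f, i, c vanish, except that $b_{\rm c}$ is a vector of ones. Then $A_\delta$ is triangular with diagonal entries $1/2$ and $\kappa\|U_{\rm o}\|_2/4$, where $\kappa=\tanh(\tanh1)$.

## II. Problem formulation and control algorithm

### A. Model and control objective

As in the nominal analysis of [10], the plant is a model with an additive output disturbance. It is written in input-output form,

$$y_k=H(\mathbf u_k)+d_k\in\mathbb R^m,\qquad \mathbf u_k=(u_{k-1},u_{k-2},\dots).\tag{1}$$

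**Assumption 1.** For all histories, $\|H(\mathbf u)-H(\mathbf u')\|\le L\|\mathbf u-\mathbf u'\|_\rho$.

Iterating (C1) shows that every certified LSTM defines such a map, for some $L>0$ and $\rho<1$. The steady-state map is $G(u)=H(u,u,\dots)$.

A *problem* $\mathcal P$ consists of $H$, an output box $\mathcal Y$, a compact convex set $\mathcal Y^0\subseteq\mathcal Y$ of set-points, a cube $\mathcal D=[-d_{max},d_{max}]^m$ and an initial condition. The exogenous signal is $v_k=(y^0_k,d_k)\in\mathcal Y^0\times\mathcal D$. The plant starts at rest with zero error: $v_0$ is given, $u_k=u^0$ for $k<0$, and $G(u^0)+d_0=y_0^0$.

A controller is any deterministic causal rule that selects $u_k\in\mathcal U$ from the outputs and set-points up to time $k$. It knows $\mathcal P$, so it can recover $d_k$ from (1).

*Definition (admissible rate):* A *$(w,\varepsilon)$-controller* is a controller such that, whenever $\|v_{k+1}-v_k\|\le w$ for all $k$:

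1. $\operatorname{dist}(y_k,\mathcal Y)\le\varepsilon$ for all $k\ge0$;
2. $y_k-y_k^0\to0$ if $v_k$ converges.

The supremum of the $w$ for which one exists is $w^*(\mathcal P,\varepsilon)$. The problem is *slowly solvable* if $w^*(\mathcal P,\varepsilon)>0$ for every $\varepsilon>0$. $\square$

Equivalently, $\mathcal Y$ is the true constraint set tightened by $\varepsilon$.

### B. Steady-state conditions

Let $\mathcal R=\{y^0-d:y^0\in\mathcal Y^0,\ d\in\mathcal D\}$. Two conditions are distinguished.

- **(U)** For every $r\in\mathcal R$, the equation $G(u)=r$ has exactly one solution $\bar u(r)\in\mathcal U$.
- **(J)** For every $r\in\mathcal R$, it has a solution in $\mathcal U$, and the Jacobian $G'$ is invertible at every such solution.

For a certified LSTM, (J) implies the Jacobian hypothesis of [10, Assumption 4], since $G'$ is the Schur complement of the block $\partial f/\partial x-I$ in the matrix considered there.

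### C. Shortcut controller

Let $\mathcal K$ be a $(w_0,\varepsilon_0)$-controller, with $w_0>0$ arbitrarily small. A *ramp* is a finite time interval on which the exogenous signal is affine in time. The controller $\mathcal K$ *has $N$ cells of size $\eta$* if, in each run with rate at most $w_0$, the instants of any ramp can be split into at most $N$ groups, each with histories of $\|\cdot\|_\rho$-diameter at most $\eta$.

The shortcut controller simulates $\mathcal K$ on a virtual clock $t$ and skips the portions of the simulation that return to an earlier cell. Virtual quantities carry a tilde. Real time is divided into phases starting at $k_0=0,k_1,k_2,\dots$. Phase $0$ uses the virtual block $I_0=\{0\}$ with $\tilde v_0=v_0$. Phase $i$ proceeds as follows.

1. If $i\ge1$, let $I_i$ consist of the next $q_i=\max\{1,\lceil\|v_{k_i}-v_{k_{i-1}}\|/w_0\rceil\}$ virtual instants. Move $\tilde v$ from $v_{k_{i-1}}$ to $v_{k_i}$ in $q_i$ equal steps.
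2. Continue the simulation of $\mathcal K$ over $I_i$, split $I_i$ into groups, and place a pointer at its first instant.
3. At real time $k$, let $t_k$ be the last instant in the group of the pointer. Apply $u_k=\tilde u_{t_k}$ and move the pointer to $t_k+1$. Repeat at the following real times until the pointer leaves $I_i$.

**Lemma 1.** Let Assumption 1 hold and let $\mathcal K$ have $N$ cells of size $\eta$. For every $w>0$, the shortcut controller is a $\big(w,\ \varepsilon_0+\frac{L\eta}{1-\rho}+2Nw\big)$-controller. In particular,

$$\varepsilon_0\le\frac\varepsilon3,\quad \eta=\frac{(1-\rho)\varepsilon}{3L}\quad\Longrightarrow\quad w^*(\mathcal P,\varepsilon)\ge\frac{\varepsilon}{6N}.\tag{2}$$

*Proof:* See Appendix A.

The rate $w_0$ of the original controller does not appear in (2).

## III. Sharp drift rates

Fix $m$, $L$ and $\rho$, and consider the problems whose model is a certified LSTM satisfying Assumption 1. The infimum of $w^*(\mathcal P,\varepsilon)$ is denoted by

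- $\underline w_{\rm s}(\varepsilon)$ over the slowly solvable problems;
- $\underline w_{\rm u}(\varepsilon)$ over the problems satisfying (U);
- $\underline w_{{\rm u},n}(\varepsilon)$ over the problems satisfying (U) with at most $n$ neurons.

### A. Slowly solvable problems

**Theorem 1.** As $\varepsilon\to0$,

$$\underline w_{\rm s}(\varepsilon)=\exp\big(-\Lambda(\varepsilon)+O(\ell)\big).$$

Moreover:

- the guarantee $w^*\ge\exp(-\Lambda-O(\ell))$ holds for every slowly solvable problem satisfying Assumption 1, whether or not $H$ is an LSTM;
- the obstruction $w^*\le\exp(-\Lambda+O(\ell))$ is attained by problems that satisfy (J), have $d_{max}$ independent of $\varepsilon$, and have a constant set-point more than $4d_{max}$ away from the boundary of $\mathcal Y$;
- the obstruction persists if the disturbance is known in advance. For $m\ge2$ and causal controllers, it also persists from every initial history.

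*Proof:* See Appendix D.

Thus (J) and the margin of [10] do not guarantee a rate polynomial in the tolerance, even when the problem is known to be solvable.

### B. Unique steady-state input

**Theorem 2.** Every problem satisfying Assumption 1 and (U) is slowly solvable. As $\varepsilon\to0$:

- (a) $\underline w_{\rm u}(\varepsilon)=\Theta(\varepsilon^{m+1})$;
- (b) $\underline w_{{\rm u},n}(\varepsilon)=\Theta(\varepsilon^2)$ for every fixed $n\ge2m$.

The guarantees do not require (J), and the one in (a) does not require $H$ to be an LSTM. The obstructions are attained by problems that satisfy both (U) and (J), and they persist if the disturbance is known in advance. In these problems $d_{max}$ is independent of $\varepsilon$ for (a) and proportional to $\varepsilon$ for (b).

*Proof:* See Appendix E.

**Remark 1.** Under (U), the margin $2d_{max}$ of [10] can therefore be replaced by any $\varepsilon>0$, at a rate that does not depend on the conditioning of the steady-state map. The constants in (b) depend on the weights only through $L$ and $\rho$.

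### C. The Jacobian condition alone

**Theorem 3.** For every $m\ge2$ there is a problem with a certified LSTM model that satisfies (J) and has a constant set-point more than $4d_{max}$ away from the boundary of $\mathcal Y$, but has no $(w,0)$-controller for any $w>0$. This remains true from every initial history.

*Proof:* See Appendix F.

**Remark 2.** In [10], uniqueness of the target is inferred from invertibility of the Jacobian, and Lemma 4 of that paper then bounds the variation of the target. Invertibility gives only local uniqueness. By Theorem 3, a global hypothesis such as (U) has to be assumed separately, whatever controller is used. With that reading, the present results do not conflict with those of [10].

## IV. Worst-case examples

### A. LSTM realization

The examples are designed as maps with finite memory and then realized by networks. The realization uses the small-weight approximation of polynomials [18] and a delay line, as in universality proofs for echo state networks [19].

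**Lemma 2.** Let $F$ be a $C^1$ function of the last $T$ inputs. There are certified LSTMs whose maps $H$ depend only on the last $T$ inputs, agree with $F$ at a prescribed history, and are arbitrarily close to $F$ in $C^1(\mathcal U^T)$. If $F$ is affine, $mT$ neurons suffice.

*Proof:* See Appendix B.

Each $F$ below satisfies Assumption 1 with a gain that depends only on $m$ and $\rho$. The approximation is taken so accurate that the gain grows by at most one and

$$\|H(\mathbf u)-F(\mathbf u)\|\le\varepsilon\quad\text{for all }\mathbf u.\tag{3}$$

Multiplying all output quantities by a constant multiplies $L$, $\varepsilon$ and $w$ by that constant. It preserves the certificate, the number of neurons and the asymptotic laws. Hence the value of this gain is immaterial.

### B. Two branches joined by a corridor

Let $\eta=18\varepsilon/\rho$, and let $T$ be the largest integer with $\rho^{T-1}>2\eta$. Given $s_1,\dots,s_N\in\mathcal Q=[-\frac12,-\frac14]^m$, put $s_j=-e_1$ for $j\le0$, $s_{N+1}=e_1$ and $\mathbf s_i=(s_i,s_{i-1},\dots)$.

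**Lemma 3.** There is such a sequence with $\ln N\ge\Lambda(\varepsilon)-O(\ell)$ and

$$\|\mathbf s_i-\mathbf s_{i'}\|_T>\eta\qquad\text{for }0\le i<i'\le N.\tag{4}$$

*Proof:* See Appendix C.

For a history $\mathbf u$ write $a_1=\mathbf u[1]_{(1)}$ and $a_2=\mathbf u[2]_{(1)}$, and define

$$\alpha(\mathbf u)=4(2+a_1+a_2)-2\varepsilon,\qquad \Delta(\mathbf u)=\min_{1\le i\le N+1}\|\mathbf u-\mathbf s_i\|_{T+1},$$

$$\Phi=\min\{\alpha,\ 1+\Delta,\ \tfrac98\},\qquad \chi(a)=\min\{1,\max\{0,8a\}\}.$$

The model is

$$\begin{aligned}F_{(1)}(\mathbf u)&=\chi(-a_2)\,\Phi(\mathbf u)-\chi(a_2)\,\Phi(-\mathbf u),\\ F_{(i)}(\mathbf u)&=\mathbf u[1]_{(i)}+3\chi(\tfrac14-|a_2|),\qquad i\ge2,\end{aligned}\tag{5}$$

with $\mathcal Y=[-1-3\varepsilon,1+3\varepsilon]^m$, $\mathcal Y^0=\{0\}$ and $d_{max}=1/4$.

The function $\Phi$ is bounded and $(4/\rho)$-Lipschitz for $\|\cdot\|_{T+1}$ near $\mathcal U^{T+1}$, so the gain of $F$ is bounded independently of $\varepsilon$. Before Lemma 2 is applied, $F$ is convolved with a symmetric smooth kernel of very small support. This does not increase the gain, and it leaves $F$ unchanged wherever $F$ is affine on the averaging neighbourhood. Bound (3) refers to the original map (5).

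There is a branch of equilibria near $u_{(1)}=-1$ and another near $u_{(1)}=1$, and each rejects disturbances of one sign. The histories $\mathbf s_1,\dots,\mathbf s_{N+1}$ form a corridor from the first to the second. The corridor becomes unsafe soon after the first branch ceases to be usable.

### C. One winding branch

Let $\phi(t)=\operatorname{sgn}(t)\max\{0,2|t|-1\}^2+8\varepsilon t$, and define

$$G_{0(1)}(u)=\phi(u_{(1)}),\qquad G_{0(i+1)}(u)=\phi(u_{(i+1)})-4\varepsilon\sin(u_{(i)}/\varepsilon),$$

$$F(\mathbf u)=G_0(\mathbf u[2])+\left(\sqrt{\varepsilon^2+25\|\mathbf u[1]-\mathbf u[2]\|_2^2}-\varepsilon\right)e_1,\tag{6}$$

with $\mathcal Y=\mathcal Y^0=\{0\}$ and $d_{max}=1/2$. The first output limits the speed of the input. The other outputs force each input component to oscillate about $1/\varepsilon$ times faster than the preceding one.

### D. A slow unstable zero

The last example is linear:

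$$F(\mathbf u)=8\varepsilon\,\mathbf u[2]-(\mathbf u[1]-\mathbf u[2]),\tag{7}$$

with $\mathcal Y=\mathcal Y^0=\{0\}$ and $d_{max}=4\varepsilon$. In (6) and (7), $u^0=0$, $v_0=0$, and $H$ is chosen to vanish at the zero history.

## V. Conclusion

The worst-case drift rate for constrained offset-free control has been determined for three classes of $\delta$ISS LSTM models. It is polynomial in the tolerance when the steady-state input is unique. Under slow solvability alone it is, up to a power of the tolerance, the reciprocal of the number of distinguishable input histories.

The guarantees assume an exact model and a known initial rest condition, and the shortcut controller may require a large amount of computation. The obstructions apply all the more when the state or the model is uncertain. They are worst-case statements: the networks depend on $\varepsilon$ and may have large output weights, while $L$ and $\rho$ bound their actual input-output behaviour. The worst-case rate for a fixed number of neurons without (U) remains open.

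## Appendix: Proofs

Throughout, $\varepsilon$ is below a threshold that depends only on $m$, $L$ and $\rho$. In particular $9\varepsilon/\rho<1/8$. If $\eta=\Theta(\varepsilon)$ and $T=\ell/\ln(1/\rho)+O(1)$, then

$$S:=m\sum_{j=1}^T\ln\frac{T\rho^{j-1}}{\eta}=m\Big(T\ln\frac T\eta-\frac{T(T-1)}2\ln\frac1\rho\Big)=\Lambda(\varepsilon)+O(\ell).\tag{8}$$

The following standard fact transfers steady-state properties from $F$ to $H$.

**Lemma 4.** Let $G_0$ be $C^1$ and injective on a compact box $\mathcal B$, with invertible Jacobian, and let $\mathcal R_0\subset G_0(\operatorname{int}\mathcal B)$ be compact. Every $G$ sufficiently close to $G_0$ in $C^1(\mathcal B)$ has the same properties, and hence a continuous inverse on $\mathcal R_0$.

*Proof:* Invertibility of the Jacobian persists by compactness. Suppose $G_j\to G_0$ and $G_j(u_j)=G_j(u'_j)$ with $u_j\ne u_j'$. Along a subsequence both points converge, and the limits coincide since $G_0$ is injective. A limit of the normalized differences is then a null vector of $G_0'$, a contradiction. Finally, the Brouwer degree of $G_0$ at each point of $\mathcal R_0$ is $\pm1$. It is unchanged by perturbations smaller than the distance from $\mathcal R_0$ to $G_0(\partial\mathcal B)$. $\square$

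### A. Proof of Lemma 1

The virtual signal stays in the convex set $\mathcal Y^0\times\mathcal D$ and has rate at most $w_0$. Hence $\operatorname{dist}(\tilde y_t,\mathcal Y)\le\varepsilon_0$ for all $t$.

The pointer never returns to a group, so each phase lasts at most $N$ real steps. For $k$ in phase $i\ge1$,

$$\|v_k-\tilde v_{t_k}\|\le\|v_k-v_{k_i}\|+\|v_{k_i}-v_{k_{i-1}}\|\le2Nw.$$

Let $D_k=\|\mathbf u_k-\tilde{\mathbf u}_{t_k}\|_\rho$, so that $D_0=0$. The histories $\mathbf u_{k+1}$ and $\tilde{\mathbf u}_{t_k+1}$ are obtained by prepending the same input, so their distance is $\rho D_k$. The instants $t_k+1$ and $t_{k+1}$ belong to the same group. Therefore $D_{k+1}\le\rho D_k+\eta$, and

$$\|y_k-\tilde y_{t_k}\|\le\frac{L\eta}{1-\rho}+2Nw.$$

This proves the constraint bound.

If $v_k$ converges, then $q_i=1$ for all large $i$. From then on $t_{k+1}=t_k+1$, $\tilde v_{t_k}=v_k$ and $D_{k+1}=\rho D_k$. The virtual signal converges, so the virtual error tends to zero. Since $D_k\to0$, so does the real error. $\square$

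### B. Proof of Lemma 2

Choose the gates as in (C2). After any infinite history, every component of $c$ equals $\tanh1$. The variable $z=2h/\kappa-\mathbf 1$ then obeys

$$z^+=\tanh(Az+Bu+b),\qquad A=\kappa U_{\rm o}/4.$$

Here $A$, $B$, $b$ and the affine readout are arbitrary, and the network is certified if $\|A\|_2<1$.

Take $T$ blocks of $m$ neurons with

$$z^1_{k+1}=\tanh(\theta u_k),\qquad z^j_{k+1}=\tanh(z_k^{j-1}/2),\quad j=2,\dots,T.$$

Their recurrent matrix has norm at most $1/2$. The signal $q^j_k=2^{j-1}z_k^j/\theta$ is a function of $u_{k-j}$, and this function tends to the identity in $C^1$ as $\theta\to0$. A readout of these signals settles the affine case.

In general, first approximate $F$ in $C^1$ by a polynomial $P$. Then fix $\theta$ so small that $P(X_k)$, with $X_k=(u_{k-1},q^1_{k-1},\dots,q^{T-1}_{k-1})$, is $C^1$-close to $F(\mathbf u_k)$.

Each component of $P(X)$ is a constant plus a finite linear combination of powers $(a^\top X)^\nu$. Choose $b_0$ at which no derivative of $\tanh$ vanishes, which excludes only countably many points. Then

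$$(a^\top X)^\nu=\lim_{\tau\to0}\frac{1}{\tau^\nu\tanh^{(\nu)}(b_0)}\sum_{i=0}^\nu(-1)^{\nu-i}\binom\nu i\tanh(b_0+i\tau a^\top X)$$

in $C^1$ on compact sets. For $X=X_k$, each $\tanh$ term is the state at time $k$ of one additional neuron. The number of these neurons does not depend on $\tau$, and their recurrent weights tend to zero with $\tau$. Hence $\|A\|_2<1$ for small $\tau$.

In both cases a small change of $b_{\rm y}$ gives equality at the prescribed history. $\square$

### C. Proof of Lemma 3

If $i<T$, position $i+1$ contains $-e_1$ in $\mathbf s_i$ and an element of $\mathcal Q$ in $\mathbf s_{i'}$. The distance is then at least $\rho^{T-1}/2>\eta$.

For the other pairs, draw $s_1,\dots,s_N$ independently and uniformly from $\mathcal Q$. Fix $T\le i<i'$ and put $Z_j=s_{i'-j+1}-s_{i-j+1}$. The symbols preceding $s_{i'-j+1}$ determine $Z_{j+1},\dots,Z_T$, and conditionally on them $Z_j$ has density at most $4^m$. Moreover $\int_{\mathbb R^m}e^{-a\|z\|}dz=2^mm!/a^m$. Markov's inequality with $\mu=T/\eta$, followed by successive conditioning, gives

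$$\Pr\big(\|\mathbf s_i-\mathbf s_{i'}\|_T\le\eta\big)\le e^{\mu\eta}\prod_{j=1}^T\frac{8^mm!}{(\mu\rho^{j-1})^m}=(e\,8^mm!)^Te^{-S}=:p_0.$$

Each such event involves at most $2T$ symbols, and each symbol is involved in at most $TN$ events. Thus an event shares symbols with at most $2T^2N$ events, itself included.

The Lovász local lemma [20, Corollary 5.1.2] applies to events of probability at most $p_0$, each mutually independent of all but at most $D$ others. It states that they can be avoided simultaneously if $ep_0(D+1)\le1$. Hence $N=\lfloor1/(2eT^2p_0)\rfloor$ is possible, and (8) gives the claim. $\square$

### D. Proof of Theorem 1

The proof has five parts:

1. the guarantee;
2. the equilibria of example (5);
3. its slow solvability;
4. the obstruction;
5. arbitrary initial histories.

**Part 1:** Take a $(w_0,\varepsilon/3)$-controller and $\eta$ as in (2). Let $T$ be the smallest integer with $2\rho^T/(1-\rho)\le\eta/2$. For $j\le T$ put $x_j=4T\rho^{j-1}/\eta$, so that $x_j\ge T(1-\rho)\ge1$.

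Divide the range of $\mathbf u[j]$ into $\lceil x_j\rceil^m$ equal cubes, and group the histories by the cubes containing their first $T$ entries. Within a group, each of these entries contributes at most $\eta/(2T)$ to the distance, and the tail contributes at most $\eta/2$. The controller therefore has $N$ cells of size $\eta$, with $\ln N\le S+mT\ln8$. The guarantee follows from (2) and (8).

**Part 2:** From now on $\eta$, $T$ and $N$ are those of Section IV-B. Let $G_0$ be the steady-state map of (5), let $a=u_{(1)}$, and let $\mathcal B=\{u\in\mathcal U:a\le-15/16\}$. By (3), $G(u)\in\mathcal R=\mathcal D$ implies $\|G_0(u)\|\le1/4+\varepsilon$. There are three cases for such a $u$.

*Case 1: $a\le-1/8$.* Here $F_{(1)}=\Phi$, so $8(1+a)-2\varepsilon\le1/4+\varepsilon$ and $u\in\mathcal B$. The map $F$ is affine near every constant history from $\mathcal B$, and on $\mathcal B$

$$G_0(u)=\big(8(1+a)-2\varepsilon,\ u_{(2)},\dots,u_{(m)}\big).$$

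*Case 2: $a\ge1/8$.* Symmetrically $u\in-\mathcal B$, where $G_0(u)=-G_0(-u)$.

*Case 3: $|a|<1/8$.* For $m\ge2$ this is impossible, since $G_{0(2)}\ge2$. For $m=1$, one has $\Phi(\pm\mathbf u)=9/8$ and $F=-9a_2$ whenever $|a_1|,|a_2|<1/8$. Thus $|a|\le1/16$ and $G_0'=-9$.

The smoothing does not alter these affine pieces, so $G'$ is invertible at every solution for a sufficiently accurate realization. The image $G_0(\operatorname{int}\mathcal B)$ contains $\{r\in\mathcal D:r_{(1)}\ge-\varepsilon\}$. By Lemma 4, $G$ has a continuous inverse $\bar u^{\rm l}$ on this set, with values in $\mathcal B$. Likewise it has a continuous inverse $\bar u^{\rm r}$ on $\{r\in\mathcal D:r_{(1)}\le\varepsilon\}$, with values in $-\mathcal B$. This proves (J). The initial condition is chosen as $v_0=0$, $u^0=\bar u^{\rm l}(0)$.

**Part 3:** Consider the following controller with two modes. In the left mode it applies $\bar u^{\rm l}(-d_k)$ as long as $d_{k(1)}\le\varepsilon$. When this fails, it applies $-e_1$ for $T+1$ steps, then $s_1,\dots,s_{N+1}$, and enters the right mode. There it applies $\bar u^{\rm r}(-d_k)$ as long as $d_{k(1)}\ge-\varepsilon$, and it returns through the negated sequence.

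Let $w_0=\varepsilon/(N+T+4)$. Then $0\le d_{k(1)}\le2\varepsilon$ during a transfer to the right, and symmetrically for a transfer to the left. Every history of the closed loop is of one of two types.

- Its last two inputs are both in $\mathcal B$ or both in $-\mathcal B$. Then $|F_{(1)}|\le1/2$.
- It occurs during a transfer and agrees with some $\pm\mathbf s_i$, $i\ge1$, in its first $T+1$ entries. Then $F_{(1)}=\pm1$ and $|d_{k(1)}|\le2\varepsilon$.

In both cases (3) gives $|y_{k(1)}|\le1+3\varepsilon$. Moreover $|a_2|\ge1/4$ at all times, and the other input components have modulus at most $1/2$. Hence $|y_{k(i)}|\le3/4+\varepsilon$ for $i\ge2$.

If $d_k$ converges, only finitely many transfers occur, because $d_{k(1)}$ changes by more than $2\varepsilon$ between the starts of consecutive ones. The input then converges and $y_k\to0$. This is a $(w_0,0)$-controller, so the problem is slowly solvable.

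**Part 4:** A history is called *trapped* if $\alpha<9/8$. This implies $a_1,a_2<-2/3$. Suppose that $\mathbf u_{k'}$ is trapped, that $d_{k'(1)}\ge-4\varepsilon$, and that

$$d_k=\min\{\tfrac14,\ d_{k'(1)}+(k-k')w\}\,e_1,\qquad k\ge k',$$

with $w>0$. Consider any input sequence for which $\|y_k\|\le1+4\varepsilon$ for all $k$ and $y_k\to0$. It will be shown that $w\le9\varepsilon/(N+1)$.

If $k\ge k'$ and $a_2\le-1/8$, then (3) gives $\Phi(\mathbf u_k)\le1+5\varepsilon-d_{k(1)}<9/8$. Consequently

$$a_2\le-\tfrac18\ \text{ and }\ \mathbf u_k\text{ not trapped}\quad\Longrightarrow\quad\Delta(\mathbf u_k)\le5\varepsilon-d_{k(1)}\le9\varepsilon.\tag{9}$$

A trapped history has $y_{k(1)}\ge d_{k(1)}-3\varepsilon$. Since $y_k\to0$ and $d_{k(1)}\to1/4$, there is a first time $k''>k'$ at which the history is not trapped. At that time $a_2<-2/3$, so (9) gives $\|\mathbf u_{k''}-\mathbf s_i\|_{T+1}\le9\varepsilon$ for some $i\in\{1,\dots,N+1\}$. Comparing second entries yields $s_{i-1(1)}<-2/3+1/8<-1/2$, and therefore $i=1$.

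Suppose inductively that $\|\mathbf u_k-\mathbf s_i\|_{T+1}\le9\varepsilon$ with $1\le i\le N$. The next history has $-5/8<a_2<-1/8$, so it is not trapped and (9) applies. Thus $\|\mathbf u_{k+1}-\mathbf s_{i'}\|_{T+1}\le9\varepsilon$ for some $i'\in\{1,\dots,N+1\}$. Removing the first entry gives $\|\mathbf u_k-\mathbf s_{i'-1}\|_T\le9\varepsilon/\rho$, and hence

$$\|\mathbf s_i-\mathbf s_{i'-1}\|_T\le9\varepsilon+9\varepsilon/\rho\le\eta.$$

By (4), $i'=i+1$. The corridor can be neither left nor shortened.

In particular (9) applies at time $k''+N\ge k'+N+1$. Since $\Delta\ge0$, the first component of the disturbance is then at most $5\varepsilon$. It follows that $-4\varepsilon+(N+1)w\le5\varepsilon$, as claimed.

The initial history is trapped, so $k'=0$ can be used. Lemma 3 then gives $w^*\le\exp(-\Lambda+O(\ell))$. For each $w$ the argument uses a single disturbance and allows any input sequence, so it also covers preview.

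**Part 5:** Let $m\ge2$, and let a causal $(w,\varepsilon)$-controller with $w>0$ start from any history and any $d_0\in\mathcal D$. Move the disturbance to $-4\varepsilon e_1$ at an admissible rate and hold it there. By the offset-free property, $|y_{k'(1)}|<\varepsilon$ at some later time $k'$. Then $2\varepsilon<F_{(1)}(\mathbf u_{k'})<6\varepsilon$.

The constraint on the second output excludes $|a_2|\le1/8$. If $a_2>1/8$, then $F_{(1)}=-\Phi(-\mathbf u_{k'})\le2\varepsilon$, which is also excluded. Hence $a_2<-1/8$ and $\Phi<1$, so $\mathbf u_{k'}$ is trapped. By causality, the disturbance can now be continued as in Part 4 without changing the past. The same bound on $w$ follows. $\square$

### E. Proof of Theorem 2

The proof has four parts: the guarantees in (a) and (b), followed by the two obstructions.

**Part 1:** Under (U), the map $\bar u$ has closed graph and compact domain and range, so it is uniformly continuous. Consider the controller $u_k=\bar u(y_k^0-d_k)$, for which $u_0=u^0$. Given $\theta>0$, choose $w_0>0$ so that $\|u_k-u_{k-1}\|\le(1-\rho)^2\theta$ for all signals of rate at most $w_0$. Then

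$$\|\mathbf u_k-(u_k,u_k,\dots)\|_\rho\le(1-\rho)^2\theta\sum_{j\ge1}j\rho^{j-1}=\theta.\tag{10}$$

Hence $\|y_k-y_k^0\|=\|H(\mathbf u_k)-G(u_k)\|\le L\theta$. If $v_k$ converges, so does $u_k$, and the left-hand side of (10) tends to zero. This is a $(w_0,L\theta)$-controller, which proves slow solvability.

Take $\eta$ as in (2), $\theta=\eta/4$ and $\eta'=(1-\rho)\eta/2$. By (10), two instants whose inputs differ by at most $\eta'$ have histories at distance at most $\eta$. Dividing $\mathcal U$ into cubes gives $N=\lceil2/\eta'\rceil^m=O(\varepsilon^{-m})$ cells. The guarantee in (a) follows from (2).

**Part 2:** For an LSTM with at most $n$ neurons, consider the sets

$$Z=\{\tau\in[0,1]:\ \exists\,x,\ \exists\,u\in\mathcal U,\ \ x=f(x,u),\ \ g(x)=r+\tau(r'-r),\ \ u_{(i)}=s\}.$$

They form finitely many families definable in the real exponential field, with the weights, $r$, $r'$ and $s$ as parameters. This field is o-minimal [21]. In an o-minimal structure, the number of connected components is bounded over any definable family [22, Chapter 3]. Let $\nu=\nu(n,m)$ be such a bound.

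For a certified network, (C1) shows that $g(x)=G(u)$ at every equilibrium. Under (U) and for $r,r'\in\mathcal R$, $Z$ is therefore a level set of the continuous function $\tau\mapsto\bar u(r+\tau(r'-r))_{(i)}$.

On a ramp, the controller of Part 1 samples this function at increasing points $\tau_t$. If $s$ lies strictly between $u_{t(i)}$ and $u_{t+1(i)}$, then $Z$ has a component inside $(\tau_t,\tau_{t+1})$. Each level is thus crossed by at most $\nu$ steps. Integrating over $s\in[-1,1]$ and summing over $i$ gives

$$\sum_t\|u_{t+1}-u_t\|\le2m\nu.$$

Group the instants by their cumulative variation, in intervals of length $\eta'$. This gives $N\le1+2m\nu/\eta'=O(1/\varepsilon)$ cells, and (2) yields the guarantee in (b).

**Part 3:** In example (6), $\phi$ is strictly increasing with $\phi'\ge8\varepsilon$ and $\phi(\pm1)=\pm(1+8\varepsilon)$. The triangular map $G_0$ is therefore injective with invertible Jacobian, and $\mathcal D\subset G_0(\operatorname{int}\mathcal U)$. By Lemma 4, an accurate realization satisfies (U) and (J).

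Let $d_k=\min\{kw,4\varepsilon\}e_1$ and $K=\lceil4\varepsilon/w\rceil$. Suppose that an input sequence keeps $\|y_k\|\le\varepsilon$. By (3),

$$\|F(\mathbf u_k)+d_k\|\le2\varepsilon\qquad\text{for all }k\ge0.\tag{11}$$

At $k=K$, the first component gives $\phi(u_{K-2(1)})\le-2\varepsilon$, that is, $u_{K-2(1)}\le-1/4$. Let $k^*\le K-2$ be the first time with $u_{k(1)}\le-1/4$. For $0\le k\le k^*$ one has $\phi(u_{k-1(1)})>-2\varepsilon$. By (11) at time $k+1$, the square root in (6) is at most $5\varepsilon$, so

$$\|u_k-u_{k-1}\|\le\varepsilon.\tag{12}$$

Since $\phi(\pm1/8)=\pm\varepsilon$, the other components of (11) give, for $k\ge-1$ and $i<m$,

$$\pm\sin(u_{k(i)}/\varepsilon)\ge\tfrac34\quad\Longrightarrow\quad\pm u_{k(i+1)}\ge\tfrac18.\tag{13}$$

A *sweep* of component $i$ is a time interval in $[-1,k^*]$ between whose endpoints $u_{(i)}$ changes by at least $1/4$. Put $M=\lfloor1/(4\pi\varepsilon)\rfloor-2$. During a sweep, $u_{(i)}$ passes over at least $M+1$ consecutive intervals on which $|\sin(\cdot/\varepsilon)|\ge3/4$, with alternating signs. Each has length $2\varepsilon\arccos(3/4)>\varepsilon$. By (12) all of them are visited, and their first visits occur in order. By (13), these visits delimit $M$ non-overlapping sweeps of component $i+1$.

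The whole interval $[-1,k^*]$ is a sweep of component $1$. It therefore contains $M^{m-1}$ non-overlapping sweeps of component $m$, each lasting at least $1/(4\varepsilon)$ steps by (12). Hence

$$\frac{M^{m-1}}{4\varepsilon}\le k^*+1\le K-1<\frac{4\varepsilon}{w}.$$

This gives $w=O(\varepsilon^{m+1})$.

**Part 4:** Example (7) is realized with $2m$ neurons by Lemma 2. Its steady-state map is $8\varepsilon u$, so Lemma 4 gives (U) and (J). Use the same disturbance and the same $K$ as in Part 3, and write $b_k=u_{k(1)}$. Inequality (11) gives

$$|b_k-(1+8\varepsilon)b_{k-1}-d_{k+1(1)}|\le2\varepsilon,\qquad k\ge0.$$

Thus $|b_k-b_{k-1}|\le14\varepsilon$. For $k\ge K-1$ it also gives

$$b_k+\tfrac14\ge(1+8\varepsilon)\left(b_{k-1}+\tfrac14\right).$$

Since the input is bounded, $b_{K-2}\le-1/4$. Starting from $b_{-1}=0$, this requires $14\varepsilon(K-1)\ge1/4$. Together with $K-1<4\varepsilon/w$, it yields $w<224\varepsilon^2$. $\square$

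### F. Proof of Theorem 3

Fix one sufficiently small $\varepsilon$ and use example (5) with $\Delta$ replaced by the constant $1$. Part 2 of Appendix D is unchanged, so (J) holds. The set-point is at distance $1+3\varepsilon>4d_{max}$ from the boundary of $\mathcal Y$.

Suppose that a $(w,0)$-controller exists for some $w>0$ and some initial history. As in Part 5 of Appendix D, an admissible disturbance leads it to a trapped history. Continue with the disturbance of Part 4. The offset-free property forces a first history that is not trapped, and (9) requires $\Delta\le9\varepsilon$ there. This contradicts $\Delta=1$. $\square$
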